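# Operator Gradient Descent Is an Optimal In-Context Learner of Elliptic PDEs Exactly Above a Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum transformers can run gradient descent in a reproducing kernel Hilbert space of operators. Mishra, Patel and Tewari identified the infinite-depth limit of this algorithm with the Bayes predictor when the unknown operator is Gaussian. Solution operators of PDEs with random coefficients are not Gaussian. For them it has not been known which kernel to use, how many examples are needed, or whether the algorithm remains optimal. We answer these questions for periodic elliptic equations in dimension $d\in\{2,3\}$ whose symmetric coefficients have $s-1\ge0$ bounded derivatives. With $n$ examples, Gaussian sources of covariance order $\gamma>s-1+d/2$, and noise level $\delta$, the best worst-case loss over all kernels and all depths has order
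$$n^{-(2\gamma+4s)/d}+(\delta^2/n)^{2s/(2s+d)}.$$
One explicit kernel attains this rate. Operator gradient descent is rate optimal among all predictors if and only if the second term is at least a constant multiple of the first. The lower bound comes from an exact identity that expresses rank-two operators, on which the examples carry no information, as signed mixtures of Green's operators.

## 1 Introduction

In-context operator learning asks a pre-trained model to solve an unseen PDE from a few input–output pairs placed in its prompt [1]. Mishra, Patel and Tewari [2] proposed a mechanism for this ability. Extending [3] to continuum transformers [4], they showed that an attention layer built from an operator-valued kernel $\kappa$ performs a step of gradient descent on operators. They identified the infinite-depth limit with the best linear unbiased predictor (BLUP), which is Bayes optimal if the task is a Gaussian process with covariance $\kappa$.

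No differential equation enters that analysis. In applications the random object is the coefficient of an equation, and the solution operator depends on it nonlinearly. The authors of [2] close by suggesting that attention be parameterized by the kernel that a PDE family induces. This raises three questions. What is the right kernel for a PDE family? How well does it learn? Is operator gradient descent still the best available algorithm?

We settle these questions, at the level of minimax rates, for the equations $-\nabla\cdot(A\nabla u)=f$. The coefficient $A$ ranges over an infinite-dimensional class and may be merely bounded and measurable. Our contributions are as follows.

- We construct an explicit kernel and bound the loss of the resulting transformer at every depth, context length and noise level, uniformly over the class (Theorem 3.1).
- We prove a matching lower bound for every predictor that is affine in the labels (Theorem 3.2). It covers every kernel, including the one induced by the task distribution. Without noise, the interpolants produced by scalar attention or separable kernels are worse by a factor of order at least $n$ (Proposition 3.3).
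- We locate the noise level at which operator gradient descent stops being optimal among all predictors (Theorem 3.4).

For example, take bounded measurable coefficients in the plane and sources with covariance $(I-\Delta)^{-2}$. The best kernel has loss of order $n^{-4}+\delta/\sqrt n$. It is rate optimal among all algorithms exactly when $\delta\gtrsim n^{-7/2}$.

## 2 Background

### 2.1 Elliptic Solution Operators

Let $d\in\{2,3\}$, and let $\mathcal X$ be the space of mean-zero functions in $L^2(\mathbb T^d)$, with norm $\|\cdot\|$. Fix an integer $s\ge1$ and a number $\Lambda>1$. Let $\mathcal A$ be the set of measurable symmetric matrix fields with
$$\Lambda^{-1}I\preceq A\preceq\Lambda I,\qquad \|\partial^\alpha A\|_\infty\le\Lambda\quad(1\le|\alpha|\le s-1).$$
For $s=1$ no smoothness is assumed. Write $\mathcal L_A=-\nabla\cdot A\nabla$. The solution operator $G_A=\mathcal L_A^{-1}$ is self-adjoint on $\mathcal X$.

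### 2.2 Continuum Transformers

Following [2], a prompt consists of tokens $z^{(i)}=(f^{(i)},u^{(i)})$ for $i\le n$ and a query token $z^{(n+1)}=(f,0)$. Let $F$ be the row of first components. A layer performs the update
$$z^{(i)}\leftarrow z^{(i)}+\sum_{j\le n}[H(\mathcal W_qF,\mathcal W_kF)]_{ij}\,\mathcal W_vz^{(j)},\tag{1}$$
where the entries of $H$ are bounded operators on $\mathcal X$, applied componentwise. The prediction is minus the second component of the last token.

In all the results of [2], the value operators do not write labels into the first component. By induction on the layers, the prediction then has the form
$$\widehat u=W_0+\sum_{i\le n}W_iu^{(i)},\tag{2}$$
where $W_0\in\mathcal X$ and the bounded operators $W_i$ depend only on $f^{(1)},\dots,f^{(n)},f$.

We call any measurable predictor of the form (2) *label-affine*. This class allows any depth, several heads, and a different nonlinearity in each layer. It contains operator gradient descent and kernel ridge regression with any kernel and any prior mean. For a given prior, the infimum of the loss over this class is the loss of the BLUP.

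### 2.3 Wavelets

Let $\{\psi_\lambda\}$ be a periodized Daubechies orthonormal basis of $\mathcal X$. Each wavelet has a size $h_\lambda\in\{1,\frac12,\frac14,\dots\}$ and a center $x_\lambda\in h_\lambda\mathbb Z^d/\mathbb Z^d$, with $2^d-1$ wavelets for each size and center. Its support lies within distance $Rh_\lambda$ of $x_\lambda$, for a fixed $R\ge1$.

Write $g_\lambda=\langle g,\psi_\lambda\rangle$ and $K_{\lambda\mu}=\langle\psi_\lambda,K\psi_\mu\rangle$. With $\gamma$ as in (4) below, we take the wavelets regular enough that [5]
$$\|g\|_{H^t}^2\asymp\sum_\lambda h_\lambda^{-2t}g_\lambda^2\qquad(|t|\le\gamma+s).\tag{3}$$

## 3 Theoretical Characterization

### 3.1 In-Context Learning Model

The sources $f^{(1)},\dots,f^{(n)},f$ are independent $\mathcal N(0,\Sigma)$ elements of $\mathcal X$, where
$$|g|_\Sigma^2:=\langle g,\Sigma g\rangle\asymp\|g\|_{H^{-\gamma}}^2,\qquad\gamma>s-1+d/2.\tag{4}$$
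Matérn covariances, the type used in the experiments of [2], have this form. The condition on $\gamma$ says that the sources have as many derivatives as the coefficients. For $s=1$ it only says that they are square integrable.

The labels are
$$u^{(i)}=G_Af^{(i)}+\delta\xi^{(i)},\qquad0\le\delta\le1,$$
with independent Gaussian white noises $\xi^{(i)}$. Bounded operators act on white noise in the cylindrical sense, and a prediction without a finite second moment has infinite loss. The case $\delta=0$ is the noiseless setting of [2].

The in-context loss is $L_A(\widehat u)=\mathbb E\|\widehat u-G_Af\|^2$. We compare
$$\mathcal R_{\rm aff}(n,\delta)=\inf_{\widehat u\ \text{label-affine}}\ \sup_{A\in\mathcal A}L_A(\widehat u),\qquad\mathcal R_{\rm all}(n,\delta)=\inf_{\widehat u}\ \sup_{A\in\mathcal A}L_A(\widehat u).$$
The answers involve
$$p=\frac{2\gamma+4s}d,\qquad q=\frac{2s}{2s+d},\qquad e_{n,\delta}=n^{-p}+(\delta^2/n)^q.$$
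The positive constants $c,C$ depend only on $d,s,\gamma,\Lambda,\Sigma$ and the wavelets.

### 3.2 One Explicit Kernel Learns Every Equation in the Class

Define
$$\rho_{\lambda\mu}=h_\lambda+h_\mu+|x_\lambda-x_\mu|,\qquad\sigma_{\lambda\mu}^2=\rho_{\lambda\mu}^{3-d}\Big(\frac{h_\lambda h_\mu}{\rho_{\lambda\mu}^2}\Big)^{2s},$$
where $|\cdot|$ is the distance on the torus. Note that $\rho_{\lambda\mu}\le3$ and $\sigma_{\lambda\mu}\le1$. Our kernel is
$$[\kappa(f,g)v]_\lambda=\frac12\sum_\mu\sigma_{\lambda\mu}^2\big(f_\mu g_\mu\,v_\lambda+f_\mu v_\mu\,g_\lambda\big).\tag{5}$$
In the first term, each output coefficient $\lambda$ has its own attention score, which compares the two inputs most finely near $x_\lambda$. The second term exchanges the roles of an example's input and label. It encodes the reciprocity $\langle G_Af,g\rangle=\langle f,G_Ag\rangle$.

Let $\mathcal O$ be the Hilbert space of self-adjoint operators with
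$$\|K\|_{\mathcal O}^2=\sum_{\lambda,\mu}K_{\lambda\mu}^2/\sigma_{\lambda\mu}^2<\infty.$$
The evaluation map $E_f:K\mapsto Kf$ has norm at most $\|f\|$, and $(E_g^*v)_{\lambda\mu}=\frac12\sigma_{\lambda\mu}^2(v_\lambda g_\mu+g_\lambda v_\mu)$. Thus $\kappa(f,g)=E_fE_g^*$ is the reproducing kernel of $\mathcal O$.

Let $\mathcal T_m$ consist of $m$ copies of the layer (1) with
$$\mathcal W_q=\mathcal W_k=I,\qquad\mathcal W_v=\begin{pmatrix}0&0\\0&-I\end{pmatrix},\qquad H_{ij}=\frac\eta n\,\kappa(f^{(i)},f^{(j)}),$$
where $f^{(n+1)}=f$ and $\eta=(1+\frac1n\sum_{i\le n}\|f^{(i)}\|^2)^{-1}$. As in [2], induction shows that after $\ell$ layers the labels are $u^{(i)}-O_\ell f^{(i)}$ and the prediction is $O_\ell f$. Here $O_0=0$ and
$$O_{\ell+1}=O_\ell+\frac\eta n\sum_{i\le n}\kappa(\cdot,f^{(i)})\big(u^{(i)}-O_\ell f^{(i)}\big).\tag{6}$$
This is operator gradient descent in $\mathcal O$.

The analysis has two main steps. Every $G_A$ lies in a fixed ball of $\mathcal O$, even for discontinuous $A$ (Appendix B). On that ball, the loss on the examples controls the loss on the query up to an additive $n^{-p}$ (Appendix C). Appendix D combines these facts.

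**Theorem 3.1.** *For all $m,n\ge1$ and $\delta\in[0,1]$,*
$$\sup_{A\in\mathcal A}L_A(\mathcal T_m)\le C\Big(\frac1m+n^{-p}+\frac{\delta^2}n\,m^{d/(2s)}\,(1+mn^{-p})\Big).$$
*In particular, at depth $m=\lceil1/e_{n,\delta}\rceil$ the loss is at most $Ce_{n,\delta}$.*

The kernel does not depend on $n$, $\delta$, $\Lambda$, or any distribution over $\mathcal A$.

### 3.3 No Kernel Does Better

The error of a label-affine predictor is an affine function of the true operator. If it is small on all solution operators, it is also small on their signed mixtures.

By deforming coordinates in two separated regions, we show that these mixtures contain, exactly, the operators $\phi_1\otimes\phi_2+\phi_2\otimes\phi_1$. Here $\phi_1,\phi_2$ are arbitrary smooth functions of small $C^s$ norm supported in the two regions. They can be taken orthogonal to all $n$ example sources while oscillating at scale $h\asymp n^{-1/d}$ with amplitude $h^s$. Such an operator annihilates the examples, yet its value at the query has size $h^s\cdot h^s\cdot h^\gamma$. The square of this quantity is $n^{-p}$. Appendix E turns this observation into a prior that does not depend on the sources.

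**Theorem 3.2.** *For all $n\ge1$ and $\delta\in[0,1]$ there is a prior $\pi$, supported on $C^\infty$ coefficients in $\mathcal A$, such that:*

1. *every label-affine predictor satisfies $\mathbb E_{A\sim\pi}L_A(\widehat u)\ge cn^{-p}$;*
2. *every predictor satisfies $\mathbb E_{A\sim\pi}L_A(\widehat u)\ge c(\delta^2/n)^q$.*

*Part 1 remains true if the example sources are chosen in any way that is independent of $A$, the noise and the query.*

Part 1 applies to the BLUP built from the exact mean and covariance of $\pi$. Knowing the kernel induced by the task distribution therefore cannot improve the worst-case rate of (5).

It also matters that attention is operator-valued. Suppose the attention weights are scalars and $\mathcal W_v=\operatorname{diag}(0,r_\ell I)$. The prediction then lies in the span of the labels, even if the weights depend on the labels. The same is true of the BLUP for a separable kernel $k(f,g)S$ with $S$ injective, the form used in the experiments of [2].

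**Proposition 3.3.** *Let $\delta=0$. If $\widehat u\in\operatorname{span}(u^{(1)},\dots,u^{(n)})$, then for every $A\in\mathcal A$,*
$$L_A(\widehat u)\ge c\,n^{1-(2\gamma+4)/d}=c\,n^{1+4(s-1)/d}\cdot n^{-p}.$$

### 3.4 Operator Gradient Descent Is Optimal Exactly Above a Noise Threshold

The operators responsible for the term $n^{-p}$ are mixtures of many solution operators. We show that a difference of just two solution operators cannot behave in the same way. The reason is that the fine-scale interaction between two distant regions is determined by the response to smooth sources, through a nonlinear relation. We prove this by a compactness argument from homogenization theory in Appendix F. A predictor that fits an actual equation to the prompt can use the relation, and a label-affine one cannot.

**Theorem 3.4.** *There is a sequence $\theta_n\to0$ such that, for all $n\ge1$ and $\delta\in[0,1]$,*
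$$\mathcal R_{\rm aff}(n,\delta)\asymp n^{-p}+(\delta^2/n)^q,\qquad c(\delta^2/n)^q\le\mathcal R_{\rm all}(n,\delta)\le C(\delta^2/n)^q+\theta_nn^{-p}.$$
*The first rate is attained by operator gradient descent with the kernel (5). Let $\delta_n^*=n^{(1-p/q)/2}$. For any sequence $\delta_n\in[0,1]$,*
$$\mathcal R_{\rm aff}(n,\delta_n)=O\big(\mathcal R_{\rm all}(n,\delta_n)\big)\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\delta_n/\delta_n^*>0.$$

Thus $\mathcal T_m$ is minimax rate optimal at every fixed positive noise level. If instead $\delta_n=o(\delta_n^*)$, then under the priors of Theorem 3.2 the ratio of the Bayes loss to the BLUP loss tends to zero. This includes noiseless data, so the Bayes optimality in [2] does not extend to PDE priors, even up to a constant factor.

The same conclusions hold for the scalar coefficients of Darcy flow.

**Corollary 3.5.** *If $s=1$ and $\Lambda$ exceeds a constant depending on $d$, Theorem 3.4 holds with $\mathcal A$ restricted to coefficients of the form $a(x)I$.*

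## 4 Related Works

The architecture and its interpretation as gradient descent are due to [2, 3]. Cole et al. [6] bound the generalization error of linear transformers on discretized elliptic problems. These works do not optimize over kernels for a PDE family.

Stepaniants [7] learns Green's functions in an RKHS and builds symmetry into the kernel. Chen, Du, Ren and Zhou [8] improve kernel methods for this problem through a kernel decomposition. Closest to our upper bound is the work of Chen and Sanz-Alonso [9], who learn pseudo-differential operators by exploiting their sparsity in a wavelet basis. Our class includes rough coefficients, our estimator is gradient descent with a fixed kernel, and we prove a matching lower bound for all linear methods.

The minimax rates in [10, 11] concern classes of operators defined by Sobolev-type norms. Such classes are convex, and the gap in Theorem 3.4 is a consequence of nonconvexity. The exponent $q$ already appears in the prediction rates of Nickl, van de Geer and Wang [12] for a smooth scalar coefficient and one fixed source.

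For noiseless Dirichlet problems, Schäfer and Owhadi [13] and Boullé, Halikias and Townsend [14] recover the solution operator to accuracy $\epsilon$ from $\operatorname{polylog}(1/\epsilon)$ specially designed sources. Their reconstructions are nonlinear. In the periodic setting, Theorem 3.2 shows that no linear reconstruction from nonadaptive sources achieves this.

Several ideas in the proofs have earlier sources. That linear estimators cannot distinguish a class from its convex hull is classical [15], and was used to separate neural networks from kernels in [16]. The change of variables for conductivities is familiar from inverse problems [17]. Our weights follow the pattern of wavelet compression [18], and the iterated Caccioppoli argument comes from [19]. Lemma C.2 is the standard argument for random sections of ellipsoids [20], and row-by-row regression appears in [21]. Appendix D follows the usual analysis of early stopping [22]. The new steps are the mixture identity (Lemma E.1), the sampling inequality that matches it (Propositions B.2 and C.3), and its improvement on the PDE class (Lemma F.1).

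## 5 Discussion

For elliptic equations, the best worst-case rate of operator gradient descent is attained by a multiscale kernel that encodes reciprocity. Above the noise level $\delta_n^*$, no other architecture improves this rate. Below it, improvement is possible but requires nonlinear processing of the labels, for example through keys that read them.

We have not determined the order of $\mathcal R_{\rm all}$ below the threshold, since the compactness argument gives no rate for $\theta_n$. Our results are worst-case over the class, and a particular prior may be easier. We do not analyze pre-training dynamics or claim that the depth in Theorem 3.1 is minimal. Nonsymmetric and time-dependent equations need a different argument, because our upper bound uses reciprocity.

## Appendix A. Notation and Standard Results

For an operator $K$, set
$$\|K\|_n^2=\frac1n\sum_{i\le n}\|Kf^{(i)}\|^2,\qquad\|K\|_\Sigma^2=\mathbb E\|Kf\|^2\asymp\sum_{\lambda,\mu}h_\mu^{2\gamma}K_{\lambda\mu}^2.$$
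The equivalence follows from (3) and (4). By Cauchy–Schwarz,
$$\|Kg\|\le C\|K\|_\Sigma\|g\|_{H^\gamma}.\tag{7}$$

Below, $B$ is a ball of radius $r\le1/50$, and $tB$ is its concentric dilate. We write $\|\cdot\|_B$ for the $L^2(B)$ norm, and $\lambda\subset B$ when $\operatorname{supp}\psi_\lambda\subset B$.

**Elliptic estimates** [23, Chapter 8]. Uniformly over $A\in\mathcal A$, we have $\|G_Ag\|_{H^s}\le C\|g\|_{H^{s-2}}$. If $\mathcal L_Av=0$ in $3B$, then
$$\sum_{k=1}^sr^k\|\nabla^kv\|_{2B}\le Cr\|\nabla v\|_{3B}.$$
If $\mathcal L_Av=0$ in $t'B$ and $t<t'\le4$, Caccioppoli's inequality gives $\|\nabla v\|_{tB}\le C((t'-t)r)^{-1}\|v-b\|_{t'B}$ for every constant $b$.

**G-compactness** [24]. Every sequence in $\mathcal A$ has a subsequence $A_n$ and a symmetric uniformly elliptic limit $A_\infty$ with the following property. If $v_n\rightharpoonup v$ in $H^1(U)$ on an open set $U$, and $\mathcal L_{A_n}v_n=g$ in $U$, then $\mathcal L_{A_\infty}v=g$ in $U$. In particular, $G_{A_n}g\to G_{A_\infty}g$ in $L^2$ for each $g\in\mathcal X$.

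**Gaussian matrices** [25]. An $n\times k$ standard Gaussian matrix with $k\le n/4$ has smallest singular value at least $\sqrt n/4$. A matrix with $n$ independent $\mathcal N(0,V)$ rows has squared operator norm at most $C(\operatorname{tr}V+n\|V\|)$. Each statement fails with probability at most $2e^{-cn}$.

## Appendix B. Solution Operators Belong to the RKHS

Define $Y_Bv=((r/h_\lambda)^sv_\lambda)_{\lambda\subset B}$. This map vanishes on constants. Let $\chi$ be a standard cutoff that equals one on $B$ and is supported in $2B$, and let $\bar v$ be the mean of $v$ on $2B$. Apply (3) to $\chi(v-\bar v)$ minus its mean, and then use Poincaré's inequality and interior regularity. This gives
$$|Y_Bv|\le Cr\|\nabla v\|_{3B}\qquad\text{whenever }\mathcal L_Av=0\text{ in }3B.\tag{8}$$

**Lemma B.1.** *Let $B,B'$ have radius $r$, with $4B\cap4B'=\emptyset$. The matrix*
$$Z_A=\Big(\big(r^2/(h_\lambda h_\mu)\big)^s(G_A)_{\lambda\mu}\Big)_{\lambda\subset B,\ \mu\subset B'}$$
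*has $k$-th singular value at most $Cr^2/k$. Moreover, for finitely supported $b$ and $g_b=\sum_{\mu\subset B'}b_\mu(r/h_\mu)^s\psi_\mu$,*
$$Z_Ab=Y_BG_Ag_b,\qquad\|\nabla G_Ag_b\|_{4B}\le Cr|b|.\tag{9}$$

*Proof.* The identity in (9) is immediate. Let $V$ be an $L^2$ vector field supported in $4B$, and put $w=-G_A\nabla\cdot V$. Then $\|\nabla w\|\le\Lambda\|V\|$, and $\mathcal L_Aw=0$ in $4B'$. By self-adjointness and (8),
$$\int V\cdot\nabla G_Ag_b=\langle w,g_b\rangle=\langle Y_{B'}w,b\rangle\le Cr\|V\|\,|b|.$$
This proves (9).

Let $\mathcal H_t$ be the Hilbert space of $H^1$ solutions of $\mathcal L_Av=0$ in $tB$, modulo constants, with norm $\|\nabla v\|_{tB}$. Take $3\le t\le4-1/d$. By Caccioppoli's inequality, the restriction $\mathcal H_{t+1/d}\to\mathcal H_t$ is dominated by $C/r$ times the embedding of $H^1/\mathbb R$ into $L^2/\mathbb R$ on the larger ball. By Weyl's law for the Neumann Laplacian, its $k$-th singular value is at most $Ck^{-1/d}$.

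Compose $d$ such restrictions, using the singular value inequality $\mathsf s_{j+k-1}(ST)\le\mathsf s_j(S)\mathsf s_k(T)$. The restriction $\mathcal H_4\to\mathcal H_3$ therefore has $k$-th singular value at most $C/k$. Finally, $Z_A$ factors as $\ell^2\to\mathcal H_4\to\mathcal H_3\to\ell^2$. The first and last maps have norm at most $Cr$, by (9) and (8). ∎

Call a pair $(\lambda,\mu)$ *far* if $R\max(h_\lambda,h_\mu)\le|x_\lambda-x_\mu|/200$, and *near* otherwise. For near pairs, $\rho_{\lambda\mu}\asymp\max(h_\lambda,h_\mu)$.

For a far pair, choose the dyadic $r$ with $50r\le|x_\lambda-x_\mu|<100r$, so that $\rho_{\lambda\mu}\asymp r$. Then $\lambda\subset B$ and $\mu\subset B'$, where $B,B'$ have radius $r$ and are centered at the nearest points of the grid $(r/2)\mathbb Z^d$. These balls satisfy the hypothesis of Lemma B.1. At most $Cr^{-d}$ pairs of balls occur for each $r$.

**Proposition B.2.** *For every $A\in\mathcal A$,*
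$$\sum_{\lambda,\mu}\rho_{\lambda\mu}^{-1/2}(G_A)_{\lambda\mu}^2/\sigma_{\lambda\mu}^2\le C.$$
*In particular, $\|G_A\|_{\mathcal O}\le C$.*

*Proof.* By Lemma B.1, each block $Z_A$ has squared Hilbert–Schmidt norm at most $Cr^4$. The far pairs therefore contribute at most
$$C\sum_{r\text{ dyadic}}r^{-d}\,r^{-1/2}\,r^{d-3}\,r^4=C\sum_{r\text{ dyadic}}r^{1/2}\le C.$$

For near pairs we may assume $h_\lambda\le h_\mu$, by symmetry. Then $\sigma_{\lambda\mu}^{-2}\le Ch_\mu^{d-3+2s}h_\lambda^{-2s}$. Also
$$\sum_\lambda h_\lambda^{-2s}(G_A)_{\lambda\mu}^2\le C\|G_A\psi_\mu\|_{H^s}^2\le Ch_\mu^{4-2s}.$$
The near pairs thus contribute at most $C\sum_\mu h_\mu^{d+1/2}\le C$. ∎

## Appendix C. Sampling Inequality

Put
$$\nu=\frac{2\gamma+3-d-2s}{2s+2\gamma},\qquad z_{\lambda\mu}=h_\mu\rho_{\lambda\mu}^{\nu-1}.$$
By (4), $0<\nu<1$. Also $z_{\lambda\mu}\le3$. These definitions are chosen so that
$$a_{\lambda\mu}:=\sigma_{\lambda\mu}^2h_\mu^{2\gamma}=h_\lambda^{2s}z_{\lambda\mu}^{2s+2\gamma},\qquad\|K\|_\Sigma^2\asymp\sum_{\lambda,\mu}a_{\lambda\mu}K_{\lambda\mu}^2/\sigma_{\lambda\mu}^2.\tag{10}$$

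**Lemma C.1.** *There is a constant $C_0$ such that, for all $\lambda$ and $\tau>0$, the sets $\{\mu:z_{\lambda\mu}>\tau\}$ and $\{\mu:h_\mu>\tau\}$ have at most $C_0\tau^{-d}$ elements. Moreover, $\#\{(\lambda,\mu):a_{\lambda\mu}>\tau\}\le C\tau^{-d/(2s)}$.*

*Proof.* The claim for $h_\mu$ is clear. Fix a dyadic $r\le4$. If $r/2<\rho_{\lambda\mu}\le r$ and $z_{\lambda\mu}>\tau$, then $|x_\mu-x_\lambda|\le r$ and $c\tau r^{1-\nu}\le h_\mu\le r$. There are at most $C(r/h)^d$ such indices of size $h$, and hence at most $C(r^\nu/\tau)^d$ in total. Summing over $r$ proves the claim for $z_{\lambda\mu}$.

By (10), row $\lambda$ has at most $C_0(h_\lambda^{2s}/\tau)^{d/(2s+2\gamma)}$ entries with $a_{\lambda\mu}>\tau$. It has none unless $h_\lambda\ge c\tau^{1/(2s)}$. There are $O(h^{-d})$ rows of size $h$, so the sum over sizes is geometric and is dominated by the smallest size. This gives the last claim. ∎

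From now on let $N=(n/(4C_0))^{1/d}$, so that $n^{-p}\asymp N^{-2\gamma-4s}$. For $g\in\mathcal X$ let $Xg=n^{-1/2}(\langle g,f^{(i)}\rangle)_{i\le n}$.

**Lemma C.2.** *Let the positive numbers $z_\mu$ satisfy $\#\{\mu:z_\mu>\tau\}\le C_0\tau^{-d}$ for all $\tau>0$. With probability at least $1-4e^{-cn}$, every $g\in\mathcal X$ satisfies*
$$|g|_\Sigma^2\le C|Xg|^2+CN^{-2\gamma}\sum_{z_\mu\le1/N}(h_\mu/z_\mu)^{2\gamma}g_\mu^2.$$

*Proof.* Split $g=g'+g''$, where $g'$ contains the coefficients with $z_\mu>1/N$. There are at most $n/4$ such indices. On their span, equipped with $|\cdot|_\Sigma$, the map $\sqrt nX$ is a standard Gaussian matrix. Hence $|g'|_\Sigma\le4|Xg'|$ for all $g$, with probability at least $1-2e^{-cn}$.

The vector $((z_\mu/h_\mu)^\gamma f_\mu)_{z_\mu\le1/N}$ has covariance at most $C\operatorname{diag}(z_\mu^{2\gamma})$. This operator has norm at most $CN^{-2\gamma}$. Since $2\gamma>d$, its trace is at most $CN^{d-2\gamma}$. The Gaussian norm bound gives
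$$|Xg''|^2\le CN^{-2\gamma}\sum_{z_\mu\le1/N}(h_\mu/z_\mu)^{2\gamma}g_\mu^2$$
for all $g$, with probability at least $1-2e^{-cn}$. The right side also bounds $|g''|_\Sigma^2$, because $Nz_\mu\le1$. Conclude using $|g|_\Sigma\le4|Xg|+4|Xg''|+|g''|_\Sigma$. ∎

**Proposition C.3.** *There is an event $\mathcal E_n$, depending only on the example sources and of probability at least $1-Ce^{-cn}$, on which every $K\in\mathcal O$ satisfies*
$$\|K\|_\Sigma^2\le C\|K\|_n^2+Cn^{-p}\sum_{\lambda,\mu}w_{\lambda\mu}\frac{K_{\lambda\mu}^2}{\sigma_{\lambda\mu}^2},\qquad w_{\lambda\mu}=\frac1N+\min(1,Nh_\lambda,Nz_{\lambda\mu}).\tag{11}$$
*In particular, on this event*
$$\|K\|_\Sigma^2\le C\|K\|_n^2+Cn^{-p}\|K\|_{\mathcal O}^2.\tag{12}$$

*Proof.* By enlarging $C$ we may assume $N\ge1$, so that $w_{\lambda\mu}\le2$. Let $k^\lambda=K\psi_\lambda$ be the rows of $K$. Then $\|K\|_\Sigma^2=\sum_\lambda|k^\lambda|_\Sigma^2$ and $\|K\|_n^2=\sum_\lambda|Xk^\lambda|^2$.

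Let $\mathcal E_n$ be the event that Lemma C.2 holds for $z_\mu=h_\mu$, and also for $z_\mu=z_{\lambda\mu}$ for each $\lambda$ with $h_\lambda\ge N^{-\gamma-3}$. These are polynomially many events, so the probability bound follows. We treat three groups of rows.

*Rows with $h_\lambda<N^{-\gamma-3}$.* Here $a_{\lambda\mu}\le Ch_\lambda^{2s}\le Cn^{-p}/N$. By (10), their contribution is bounded by the last term of (11).

*Rows with $N^{-\gamma-3}\le h_\lambda\le1/N$.* Lemma C.2 and (10) give
$$|k^\lambda|_\Sigma^2\le C|Xk^\lambda|^2+CN^{-2\gamma-4s}\sum_{z_{\lambda\mu}\le1/N}(Nh_\lambda)^{2s}(Nz_{\lambda\mu})^{2s}\frac{K_{\lambda\mu}^2}{\sigma_{\lambda\mu}^2}.$$
Both $Nh_\lambda$ and $Nz_{\lambda\mu}$ are at most one, so the weight in this sum is at most $w_{\lambda\mu}$. Thus $\sum_{h_\lambda\le1/N}|k^\lambda|_\Sigma^2$ is bounded by the right side of (11).

*Rows with $h_\lambda>1/N$.* Apply Lemma C.2 with $z_\mu=h_\mu$. Then use $N^{-2\gamma}\le h_\lambda^{2\gamma}$ and the symmetry of $K$:
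$$\sum_{h_\lambda>1/N}|k^\lambda|_\Sigma^2\le C\|K\|_n^2+C\sum_{h_\mu\le1/N}\sum_\lambda h_\lambda^{2\gamma}K_{\mu\lambda}^2\le C\|K\|_n^2+C\sum_{h_\mu\le1/N}|k^\mu|_\Sigma^2.$$
The last sum has already been bounded. ∎

## Appendix D. Upper Bound Proof

*Proof of Theorem 3.1.* On $\mathcal O$ define $\widehat T=\frac1n\sum_iE_{f^{(i)}}^*E_{f^{(i)}}$ and $T=\mathbb E\widehat T$. Their quadratic forms are $\|K\|_n^2$ and $\|K\|_\Sigma^2$. The choice of $\eta$ ensures that $\eta\le1$, $\eta\widehat T\preceq I$ and $\mathbb E\eta^{-1}\le C$.

Let $\omega(x)=(1-(1-\eta x)^m)/x$. On the spectrum of $\widehat T$ we have $0\le\omega(x)\le\min(m,1/x)$. Solving (6) gives
$$O_mf-G_Af=-Kf+\frac\delta n\sum_iE_f\,\omega(\widehat T)E_{f^{(i)}}^*\xi^{(i)},\qquad K=(I-\eta\widehat T)^mG_A.$$
With $\Phi=\widehat T\omega(\widehat T)^2$, it follows that
$$L_A(\mathcal T_m)=\mathbb E\|K\|_\Sigma^2+\frac{\delta^2}n\,\mathbb E\operatorname{tr}(T^{1/2}\Phi T^{1/2}).$$

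*Bias.* Proposition B.2 gives $\|K\|_{\mathcal O}\le C$. Since $x(1-\eta x)^{2m}\le1/(\eta m)$, it also gives $\|K\|_n^2\le C/(\eta m)$. Use (12) on $\mathcal E_n$, and $\|K\|_\Sigma\le C\|K\|_{\mathcal O}$ on its complement. This yields $\mathbb E\|K\|_\Sigma^2\le C(1/m+n^{-p})$.

*Variance.* We have $\|\Phi\|\le m$, $\|\widehat T\Phi\|\le1$ and $\Phi\preceq m^2\widehat T$. On $\mathcal E_n$, inequality (12) says that $T\preceq C(\widehat T+n^{-p}I)$. Therefore
$$\|T^{1/2}\Phi T^{1/2}\|=\|\Phi^{1/2}T\Phi^{1/2}\|\le C(1+mn^{-p}).$$
Off $\mathcal E_n$ this norm is at most $Cm$. Since $e^{-cn}\le Cn^{-p}$, its expectation is at most $C(1+mn^{-p})$.

By (10), Lemma C.1 and the min–max principle, $T$ is compact with eigenvalues $t_k\le Ck^{-2s/d}$. Computing the trace in its eigenbasis, and using $\mathbb E\Phi\preceq m^2T$, we obtain
$$\mathbb E\operatorname{tr}(T^{1/2}\Phi T^{1/2})\le\sum_k\min\big\{C(1+mn^{-p}),\ m^2t_k^2\big\}\le Cm^{d/(2s)}(1+mn^{-p}).$$
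In the last step we split the sum at $k=m^{d/(2s)}$ and used $4s>d$. This proves the first claim.

For $m=\lceil1/e_{n,\delta}\rceil$ we have $mn^{-p}\le2$ and $\delta^2/n\le e_{n,\delta}^{1+d/(2s)}$. Each term in the bound is then at most $Ce_{n,\delta}$. ∎

## Appendix E. Lower Bound Proofs

### E.1 Signed Mixtures of Green's Operators

Let $\Gamma$ be the periodic Green's function of $-\Delta$. For smooth $\phi$ with $\|\nabla\phi\|_\infty\le1/2$, the map $\Psi(x)=x+\phi(x)e_1$ is a diffeomorphism of the torus. Define
$$A_\phi=\det(D\Psi)\,D\Psi^{-1}D\Psi^{-\top},\qquad G_\phi=G_{A_\phi}.$$
A change of variables gives $\int A_\phi\nabla(v\circ\Psi)\cdot\nabla(w\circ\Psi)=\int\nabla v\cdot\nabla w$. Hence, for $g,g'\in\mathcal X$,
$$\langle g,G_\phi g'\rangle=\iint g(x)\,\Gamma(\Psi(x)-\Psi(x'))\,g'(x')\,dx\,dx'.\tag{13}$$

The function $M(x,x')=-\partial_1^2\Gamma(x-x')$ is real analytic off the diagonal and unbounded near it. Choose $y_1\ne y_2$ with $M_0=M(y_1,y_2)\ne0$, and expand
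$$M(x,x')=\sum_{\alpha,\alpha'}M_{\alpha\alpha'}(x-y_1)^\alpha(x'-y_2)^{\alpha'}.$$
Take $r_0$ small enough that the cubes of half-side $3r_0$ around $y_1,y_2$ are disjoint, the expansion holds on their product, and
$$\sum_{(\alpha,\alpha')\ne0}|M_{\alpha\alpha'}|(3r_0)^{|\alpha|+|\alpha'|}\le|M_0|/2.\tag{14}$$

Let $Q_k$ be the open cube of half-side $r_0$ around $y_k$. On functions on $Q_k$ use the submultiplicative norm
$$|\phi|_*=\sum_{|\alpha|\le s}\frac{r_0^{|\alpha|}}{\alpha!}\|\partial^\alpha\phi\|_\infty.$$
Put $\mathcal B_k=\{\phi\in C_c^\infty(Q_k):|\phi|_*\le\tau_0\}$. Choose $\tau_0\le r_0$ small enough that $\|\nabla(\phi_1+\phi_2)\|_\infty\le1/2$ and $A_{\phi_1+\phi_2}\in\mathcal A$ for all $\phi_k\in\mathcal B_k$.

Write $\phi_1\odot\phi_2$ for the operator on $\mathcal X$ whose bilinear form has kernel $\phi_1(x)\phi_2(x')+\phi_2(x)\phi_1(x')$.

**Lemma E.1.** *For all $\phi_1\in\mathcal B_1$ and $\phi_2\in\mathcal B_2$ there are smooth $A_j\in\mathcal A$ and real numbers $t_j$ such that*
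$$\phi_1\odot\phi_2=\sum_jt_jG_{A_j},\qquad\sum_jt_j=0,\qquad\sum_j|t_j|\le C_1:=8/|M_0|.$$

*Proof.* Consider the second difference $D=G_{\phi_1+\phi_2}-G_{\phi_1}-G_{\phi_2}+G_0$. By (13), it is represented by a symmetric kernel that vanishes outside $(Q_1\times Q_2)\cup(Q_2\times Q_1)$. On $Q_1\times Q_2$ this kernel equals
$$\phi_1(x)\phi_2(x')\int_0^1\!\!\int_0^1M\big(x+t\phi_1(x)e_1,\ x'+t'\phi_2(x')e_1\big)\,dt\,dt'.$$
Expanding $M$ gives
$$D=\sum_{\alpha,\alpha'}M_{\alpha\alpha'}\,\phi_1^{(\alpha)}\odot\phi_2^{(\alpha')},\qquad\phi_k^{(\alpha)}=\phi_k\int_0^1(x-y_k+t\phi_ke_1)^\alpha\,dt.$$
Each coordinate of $x-y_k+t\phi_ke_1$ has $|\cdot|_*$ norm at most $3r_0$. Thus $\phi_k^{(\alpha)}\in(3r_0)^{|\alpha|}\mathcal B_k$. Solving for the term $\alpha=\alpha'=0$ and using (14), we get
$$\phi_1\odot\phi_2=M_0^{-1}D+\sum_jc_j\,\phi_{1,j}\odot\phi_{2,j},\qquad\phi_{k,j}\in\mathcal B_k,\quad\sum_j|c_j|\le\tfrac12.$$

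Apply the same identity to each term of the remainder, and repeat. After $k$ rounds the remainder has operator norm $O(2^{-k})$. In the limit, $\phi_1\odot\phi_2$ is a combination of second differences with total absolute weight at most $2/|M_0|$. Each second difference consists of four solution operators whose signs sum to zero. ∎

### E.2 Proof of Theorem 3.2

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with mean zero. For $h\le r_0$, place $J\asymp h^{-d}$ disjointly supported translates of $c\,h^s\chi(\cdot/h)$ in each cube $Q_k$. If $c$ is small, every signed sum of the bumps in $Q_k$ belongs to $\mathcal B_k$. Each bump has $L^2$ norm $b\asymp h^{s+d/2}$. Let $V_k$ be the span of the bumps in $Q_k$.

For $v\in V_k$ we have $\|v\|_{H^\gamma}\le Ch^{-\gamma}\|v\|$. This follows from disjointness for integer orders, and then by interpolation. Since $\|v\|^2\le\|v\|_{H^\gamma}\|v\|_{H^{-\gamma}}$,
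$$|v|_\Sigma\ge ch^\gamma\|v\|\qquad(v\in V_k).\tag{15}$$

**Part 1.** Independent centered noise can only increase the loss of a label-affine predictor, so assume $\delta=0$. Choose $h\asymp n^{-1/d}$ with $J\ge2n$. For a vector $\varepsilon$ of $2J$ signs, let $\phi_1,\phi_2$ be the corresponding signed sums, and put $K_\varepsilon=\phi_1\odot\phi_2$.

Lemma E.1 gives $K_\varepsilon=\sum_jt_{\varepsilon j}G_{A_{\varepsilon j}}$. Let $\pi$ be the normalization of the measure that assigns mass $2^{-2J}|t_{\varepsilon j}|$ to each $A_{\varepsilon j}$. Before normalization its total mass is at most $C_1$.

Fix the sources and a predictor (2), and define the linear map $\mathsf e(K)=\sum_iW_iKf^{(i)}-Kf$. The error on task $A$ is $W_0+\mathsf e(G_A)$. Because $\sum_jt_{\varepsilon j}=0$,
$$\mathsf e(K_\varepsilon)=\sum_jt_{\varepsilon j}\big(W_0+\mathsf e(G_{A_{\varepsilon j}})\big).$$
Cauchy–Schwarz and averaging over uniform signs give
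$$C_1^2\,\mathbb E_{A\sim\pi}\|W_0+\mathsf e(G_A)\|^2\ge\mathbb E_\varepsilon\|\mathsf e(K_\varepsilon)\|^2=b^4\sum_{k,l\le J}\|\mathsf e(v_k\odot v_l')\|^2,$$
where $v_k$ and $v_l'$ are the normalized bumps in $Q_1$ and $Q_2$.

The last sum is the squared Hilbert–Schmidt norm of a linear map on $V_1\otimes V_2$. It is therefore unchanged if we use any other orthonormal bases of $V_1$ and $V_2$. Choose bases, depending only on the example sources, whose first $J-n$ elements are orthogonal to all $f^{(i)}$. For $k,l\le J-n$,
$$\|\mathsf e(v_k\odot v_l')\|^2=\|(v_k\odot v_l')f\|^2=\langle v_l',f\rangle^2+\langle v_k,f\rangle^2.$$
Average over the independent query and apply (15). For every choice of example sources, the expected loss is at least
$$c\,b^4(J-n)^2h^{2\gamma}\ge ch^{4s+2\gamma}\ge cn^{-p}.$$

**Part 2.** Assume $\delta>0$, and consider the coefficients $A_\phi$ with $\phi$ a signed sum of bumps in $Q_1$.

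We first separate these operators. Choose a smooth periodic $v$ that equals the first local coordinate near $\overline{Q_1}$, and let $g=-\Delta v$. The map $\Psi$ preserves $Q_1$ and is the identity on the support of $g$. Hence $G_\phi g=v\circ\Psi=v+\phi$ up to an additive constant. Since the bumps have mean zero, (7) gives
$$\|G_\phi-G_{\phi'}\|_\Sigma\ge c\|\phi-\phi'\|.$$

We next bound their distance from $G_0$. Let $Uw=w\circ\Psi$, and let $P$ remove the mean. By (13), $G_\phi=PUG_0U^*$ on $\mathcal X$. The operator $U$ is bounded on $L^2$. Integrating along the segments $x+t\phi(x)e_1$ gives $\|Uw-w\|\le C\|\phi\|_\infty\|\nabla w\|$. Therefore
$$G_\phi-G_0=P(U-I)G_0U^*+\big(P(U-I)G_0\big)^*$$
has operator norm at most $Ch^s$. The Kullback–Leibler divergence between the laws of the examples under $A_\phi$ and under $I$ is
$$\frac n{2\delta^2}\|G_\phi-G_0\|_\Sigma^2\le\frac{Cnh^{2s}}{\delta^2}.$$

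Take $h=c'(\delta^2/n)^{1/(2s+d)}$, with $c'$ small enough that $J\ge32$ and this divergence is at most $J/100$. The Varshamov–Gilbert bound [26] provides at least $2^{J/8}$ sign vectors at pairwise Hamming distance at least $J/8$. Their operators are $ch^s$-separated in $\|\cdot\|_\Sigma$. Under the uniform prior on them, Fano's inequality shows that every test errs with probability at least
$$1-\frac{J/100+\log2}{(J/8)\log2}\ge\frac12.$$

Given the examples, a predictor is a function of the query, and its loss is its squared distance from $G_A$ in $L^2(\mathcal N(0,\Sigma);\mathcal X)$. Choosing the nearest hypothesis defines a test. The expected loss is therefore at least $ch^{2s}\ge c(\delta^2/n)^q$.

The equal mixture of the two priors satisfies both parts. ∎

### E.3 Proof of Proposition 3.3

Ellipticity gives $\langle G_Ag,g\rangle\ge c\|g\|_{H^{-1}}^2$. If $g\in\mathcal X$ is a trigonometric polynomial of degree at most $D$, then
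$$|G_Ag|_\Sigma\ge c\,\frac{\langle G_Ag,g\rangle}{\|g\|_{H^\gamma}}\ge cD^{-2-\gamma}\|g\|.$$
By the min–max principle, the covariance $G_A\Sigma G_A$ of $G_Af$ has $k$-th eigenvalue at least $ck^{-(2\gamma+4)/d}$.

The span of the labels has dimension at most $n$ and is independent of $f$. The mean squared distance of $G_Af$ from it is at least the sum of the eigenvalues beyond the $n$-th. This sum is at least $cn^{1-(2\gamma+4)/d}$. ∎

## Appendix F. Noise Threshold Proof

The following lemma is deterministic. It uses the weights $w_{\lambda\mu}$ from (11), which depend on $n$.

**Lemma F.1.** *Let $A_n,A_n'\in\mathcal A$ and $K_n=G_{A_n}-G_{A_n'}$. If $\|K_n\|_\Sigma^2=O(n^{-p})$, then*
$$\sum_{\lambda,\mu}w_{\lambda\mu}(K_n)_{\lambda\mu}^2/\sigma_{\lambda\mu}^2\longrightarrow0.$$

*Proof.* The hypothesis says that $\|K_n\|_\Sigma=O(N^{-2s-\gamma})$. By (7),
$$N^{2s}\|K_n\varphi\|\to0\qquad\text{for each fixed }\varphi\in\mathcal X\cap H^\gamma.\tag{16}$$

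*Step 1: reduction to finitely many separated blocks.* Fix $\rho_0>0$. By Proposition B.2, the pairs with $\rho_{\lambda\mu}\le\rho_0$ contribute at most $C\rho_0^{1/2}$. It suffices to show that the other pairs contribute $o(1)$. Constants may now depend on $\rho_0$.

If $\min(h_\lambda,h_\mu)<N^{-2}$, then $w_{\lambda\mu}\le C/N$, because $z_{\lambda\mu}\le Ch_\mu$. These pairs contribute $O(1/N)$. We may thus assume that both sizes are at least $N^{-2}$, and bound $w_{\lambda\mu}$ by $2$.

In a near pair, one index, say $\mu$, has size at least $c\rho_0$. It therefore belongs to a fixed finite set, and $\sigma_{\lambda\mu}^{-2}\le CN^{4s}$. The near pairs contribute at most $C\sum_\mu N^{4s}\|K_n\psi_\mu\|^2$, summed over that finite set. This tends to zero by (16).

The far pairs are covered by finitely many pairs of balls $B,B'$ as in Appendix B. Fix one such pair. Let $\Pi$ be the coordinate projection onto wavelets of size at least $N^{-2}$, and put
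$$\Delta_n=\Pi(Z_{A_n}-Z_{A_n'})\Pi.$$
We must show that $\|\Delta_n\|_{\rm HS}\to0$. By Lemma B.1, the $k$-th singular value of $\Delta_n$ is at most $C/k$. It is therefore enough to show that $|\Delta_nb_n|\to0$ for arbitrary unit vectors $b_n=\Pi b_n$. We show that every subsequence has a further subsequence along which this holds.

*Step 2: the two responses have a common limit.* With the notation of (9), put
$$g_n=g_{b_n},\qquad v_n=G_{A_n}g_n,\qquad v_n'=G_{A_n'}g_n.$$
Then $\|g_n\|\le N^{2s}$ and $\Delta_nb_n=\Pi Y_B(v_n-v_n')$. Subtract constants so that $v_n$ and $v_n'$ have mean zero on $4B$. By (9), both sequences are bounded in $H^1(4B)$. Along a subsequence they converge weakly in $H^1(4B)$ and strongly in $L^2(4B)$.

For each smooth mean-zero $\varphi$ supported in $4B$, self-adjointness and (16) give
$$|\langle v_n-v_n',\varphi\rangle|=|\langle g_n,K_n\varphi\rangle|\le N^{2s}\|K_n\varphi\|\to0.$$
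The two sequences therefore have the same limit $v$. Pass to a further subsequence along which $A_n$ G-converges to some $A_\infty$. Then $\mathcal L_{A_\infty}v=0$ in $4B$.

*Step 3: a smooth source reproduces both responses.* Let $\chi$ be a smooth cutoff supported in $4B$ and equal to one near the closure of $\frac72B$. The distribution $\mathcal L_{A_\infty}(\chi v)$ lies in $H^{-1}$, has mean zero, and vanishes near that closure.

Fix $\epsilon>0$. Mollifying this distribution gives a smooth $\varphi\in\mathcal X$ that vanishes on $\frac72B$ and for which $G_{A_\infty}\varphi-\chi v$ is within $\epsilon$ of a constant in $L^2$. By G-convergence, $G_{A_n}\varphi\to G_{A_\infty}\varphi$ in $L^2$. By (16), $G_{A_n'}\varphi$ has the same limit.

On $\frac72B$, the function $v_n-G_{A_n}\varphi$ solves the homogeneous equation for $A_n$, and it is within $\epsilon+o(1)$ of a constant in $L^2$. Caccioppoli's inequality and (8) give
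$$|Y_B(v_n-G_{A_n}\varphi)|\le C\epsilon+o(1).$$
The same argument applies to $v_n'-G_{A_n'}\varphi$. Finally, $|\Pi Y_BK_n\varphi|\le N^{2s}\|K_n\varphi\|\to0$. Adding the three bounds gives $\limsup|\Delta_nb_n|\le C\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.4.* Theorems 3.1 and 3.2 give the order of $\mathcal R_{\rm aff}$ and the lower bound on $\mathcal R_{\rm all}$.

For the upper bound on $\mathcal R_{\rm all}$, we first claim that there is a deterministic sequence $\theta_n'\to0$ such that, on $\mathcal E_n$,
$$\|G_A-G_{A'}\|_\Sigma^2\le C\|G_A-G_{A'}\|_n^2+\theta_n'n^{-p}\qquad(A,A'\in\mathcal A).\tag{17}$$
Let $K=G_A-G_{A'}$. If $\|K\|_n^2\ge n^{-p}$, the claim follows from (12) and Proposition B.2. Otherwise these results give $\|K\|_\Sigma^2\le C_2n^{-p}$ for a fixed $C_2$. By Lemma F.1, the supremum of the weighted sum in (11) over all differences satisfying this bound tends to zero. This proves (17).

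We now construct the predictor. Put $\tau=(\delta^2/n)^q+n^{-p-1}$. Let $\widetilde K$ be the least-squares fit to the examples among matrices supported on $\{a_{\lambda\mu}>\tau\}$. Its fitted values are the orthogonal projection of the labels onto a space of dimension at most $C\tau^{-d/(2s)}$, by Lemma C.1. By (10) and Proposition B.2, truncating $G_A$ to this support costs at most $C\tau$ in $\|\cdot\|_\Sigma^2$. Hence
$$\mathbb E\|\widetilde K-G_A\|_n^2\le C\tau+C\frac{\delta^2}n\tau^{-d/(2s)}\le C\tau.$$

Enumerate a countable Hilbert–Schmidt dense subset of $\{G_{A'}:A'\in\mathcal A\}$. Let $G_{\widehat A}$ be its first element that minimizes $\|G_{A'}-\widetilde K\|_n$ to within $\sqrt\tau$, and predict $G_{\widehat A}f$. Then
$$\|G_{\widehat A}-G_A\|_n\le2\|\widetilde K-G_A\|_n+\sqrt\tau.$$
Use (17) on $\mathcal E_n$ and the uniform boundedness of solution operators on its complement. The loss is at most $C\tau+\theta_n'n^{-p}+Ce^{-cn}$, which has the required form.

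The threshold follows from the identity $(\delta_n^2/n)^q=n^{-p}(\delta_n/\delta_n^*)^{2q}$. If $\liminf\delta_n/\delta_n^*>0$, both risks have order $(\delta_n^2/n)^q$. If $\delta_n/\delta_n^*\to0$ along a subsequence, then along it $\mathcal R_{\rm all}=o(n^{-p})$, while $\mathcal R_{\rm aff}\ge cn^{-p}$. ∎

*Proof of Corollary 3.5.* The upper bounds pass to any subclass. For the lower bounds, use the coefficients of Theorem 3.2 with $\Lambda=2$. By the theorem of Marino and Spagnolo [27], each symmetric $A$ with $\frac12I\preceq A\preceq2I$ is a G-limit of scalar coefficients $a_kI$ whose ellipticity bounds depend only on $d$. Thus $G_{a_kI}g\to G_Ag$ for every $g\in\mathcal X$.

By Fatou's lemma, the noiseless loss of a label-affine predictor at $A$ is at most its supremum over scalar coefficients. This transfers the bound $cn^{-p}$. Dominated convergence also gives $\|G_{a_kI}-G_A\|_\Sigma\to0$. The argument for Part 2 of Theorem 3.2 uses only finitely many distances in this norm, so it transfers as well. ∎
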